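\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gb}{\overline{g}}
\newcommand{\rb}{\overline{r}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\rh}{\widehat{r}}
\newcommand{\ph}{\widehat{\psi}}
\newcommand{\Vt}{V^{\#}_{\top}}

\title{A Short Proof of Near-Optimality\\ for Batched Bandits with Crowd Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a batched bandit with crowd externalities, the arms pulled in one batch determine the size of the next. Laroche, Safsafi, F\'eraud and Broutin bound the loss from planning with estimated means by $\mathcal{O}(\sqrt{(\ln x)/x}+\epsilon)$, for a crowd of size $x$ and an estimation error $\epsilon$. We give a short, self-contained proof of their theorem. It compares both policies with a single value function, never solves the planning problem, and uses only means and variances. It also removes the logarithm, gives explicit constants, and applies to every discount factor.
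\end{abstract}

\section{Introduction}

This paper concerns the bandits with crowd externalities of \citet{LSFB}, referred to below as LSFB. As in other batched bandits \citep{Perchet}, arms are chosen for a whole batch of subjects at once. In addition, each pull recruits a random number of subjects for the next batch, up to a fixed capacity.

\begin{example}[Newsletter]
Every week, each reader receives one of two editions. The sponsored edition earns money and drives some readers away. The gift edition costs money and brings in new readers.
\end{example}

A natural way to plan is to replace every random quantity by an estimate of its mean. The main result of LSFB, their Theorem~2, says that the resulting policy is nearly optimal in the true stochastic system. Their proof, the only one we know of, splits the loss into five terms. It relies on seven lemmas, three corollaries and a description of the optimal deterministic policies. The lemmas use an exponential martingale, the Hoeffding and Bernstein inequalities, moments of Galton--Watson processes, and Taylor expansions of the time needed to reach capacity.

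We split the loss into two terms, on either side of the optimal value of the \emph{estimated} model. The difficulty is that this function can be very steep at small crowds. Two short arguments deal with it. First, by scaling, the planned policy can shrink the crowd only where the value function is linear, and there its slope is controlled. Second, the mean squared shortfall of the crowd satisfies a one-step recursion in which the capacity does not appear.

The surrounding technique is standard. Errors of approximate dynamic programs were studied by \citet{Whitt} and \citet{Muller}. \citet{Bozkurt} bound the loss through Bellman residuals of the approximate model's value function, as we do, and the telescoping identity we use is the one behind the performance difference lemma \citep{Kakade}. These general results leave the residuals to be estimated. Comparing a stochastic problem with its deterministic version through concavity and a variance bound is familiar from \citet{Gallego}; see also \citet{Chen} for residuals of fluid value functions, and \citet{Mannor} for concave value functions of controlled branching processes. From LSFB we take the shape of the value function (their Property~4 and Corollary~3) and the idea of treating small crowds separately (their Lemmas~3 and~4). We prove everything we use beyond basic discounted dynamic programming.

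Section~\ref{sec:problem} sets up the model. Section~\ref{sec:analysis} states two properties of the value function and derives the theorem. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} completes the proof with the two properties and three lemmas. Appendix~\ref{app:uniform}, which that proof does not use, discusses small crowds, large errors and degenerate instances.

\section{Problem formalization}
\label{sec:problem}

\subsection{Problem statement}

There are $K$ arms, a discount factor $\gamma\in(0,1)$ and an integer capacity $N\ge1$. A pull of Arm $k$ gives a reward of mean $\rb_k$ and a growth in $\{0,\dots,G\}$ of mean $\gb_k$, where $G\geq 1$. Distinct pulls are independent. The planner has estimates $\rh_k\in\mathbb{R}$ and $\gh_k\ge0$.

Notations: $N$ and $G$ are the $x_\top$ and $\dot g_\top$ of LSFB. A \emph{mixture} is a probability vector $a$ on the arms. We write $\gb(a)=\sum_k a_k\gb_k$, and likewise $\rb(a)$, $\gh(a)$ and $\rh(a)$. We set $\rb_\top=\max_k\rb_k$ and $\rho=\max_k|\rb_k|$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

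\subsection{The true and the estimated MDPs}

\begin{definition}[Populated MDP, or PMDP]
The state is the crowd size $y\in\{0,\dots,N\}$. One arm is pulled for each of the $y$ subjects, and their rewards are added. The next state is $S\wedge N$, where $S$ is the sum of their growths.
\end{definition}

At state $y$, a stationary policy $\psi$ either assigns arms with fixed frequencies $a=\psi(y)$, or draws each subject's arm independently from a mixture $a=\psi(y)$. In both cases the mean reward is $y\rb(a)$, and $S$ is a sum of independent variables in $[0,G]$. Hence
\begin{equation}\label{eq:moments}
\E S=y\gb(a),\qquad \Var S\le G\,\E S\le G^2y.
\end{equation}
We write $X_t$ for the crowd at time $t$, and $V^\psi_p(x)$ for the expected discounted reward from $X_0=x$. We fix a stationary optimal policy $\psi^*$, with value $V^*_p$.

\begin{definition}[Estimated on-expectation MDP, or OeMDP]
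The state $y\in[0,N]$ is real. A mixture $a$ earns $y\rh(a)$ and leads to $y\gh(a)\wedge N$. The optimal value $W$ solves
\begin{equation}\label{eq:bellman}
W(y)=\max_a Q(y,a),\qquad Q(y,a)=y\rh(a)+\gamma F\big(y\gh(a)\big),\qquad F(z)=W(z\wedge N).
\end{equation}
We use the same formula to define $W(y)$ for $y>N$. We let $\ph(y)$ be any maximizer.
\end{definition}

The reduced model (ROeMDP) of LSFB performs the maximization in \eqref{eq:bellman} in two stages: it picks a growth, then a best mixture with that growth. Its optimal policies are therefore policies $\ph$ as above. As in LSFB, $\ph$ is run in the PMDP by independent draws.

Let $V^\#$ be the function $W$ obtained from the true means, and let $\Vt=\max_{[0,N]}|V^\#|$. Call an arm \emph{played} if $\psi^*$ or $\ph$ gives it positive weight at some state in $\{1,\dots,N\}$. The model error is
\[
\epsilon=\max_{k\text{ played}}\ |\rh_k-\rb_k|\vee|\gh_k-\gb_k| .
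\]
The other arms may be estimated arbitrarily badly.

\section{Analysis}
\label{sec:analysis}

We need two facts about the estimated model. Both are proved in Appendix~\ref{app:proofs}.

\subsection{OeMDP properties}

Let $M=|W(N)|$, and let $b$ be the largest number in $[0,N]$ such that $W$ is linear on $[0,b]$.

\begin{property}[Shape of the value]\label{prop:shape}
The functions $W$ and $F$ are continuous and vanish at $0$. They are concave and nondecreasing if $\max_k\rh_k\ge0$, and convex and nonincreasing otherwise. In both cases, for distinct $z,z'\ge0$,
\begin{equation}\label{eq:lip}
|F(z)-F(z')|\le M\,\frac{|z-z'|}{z\vee z'\vee b}\le M.
\end{equation}
\end{property}

\begin{property}[No shrinking beyond the linear part]\label{prop:grow}
If $b<y\le N$, then $\gh(\ph(y))\ge1$.
\end{property}

\subsection{PMDP near-optimality under model errors}

\begin{theorem}[Loss of the planned policy]\label{th:main}
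For $x\in\{1,\dots,N\}$, let
\[
L(x)=V^*_p(x)-V^{\ph}_p(x),\qquad \delta=\frac{1}{1-\gamma}\left(\frac{G}{\sqrt x}+\epsilon\right).
\]
If $\delta\le1/6$, then
\begin{equation}\label{eq:explicit}
L(x)\le 12\,\delta\,\Vt+\frac{4\epsilon N}{1-\gamma}.
\end{equation}
If $\rb_\top\ne0$, then for every $x$ and all estimates,
\begin{equation}\label{eq:main}
L(x)\le C\left(\frac{G\,\Vt}{(1-\gamma)\sqrt x}+\frac{\epsilon\,\Vt}{1-\gamma}\right),
\end{equation}
with $C=12+4/|\rb_\top|$ when $\delta\le1/6$, and $C=12\rho/((1-\gamma)|\rb_\top|)$ otherwise.
\end{theorem}

Inequality \eqref{eq:main} is Theorem~2 of LSFB without its factor $\sqrt{\ln x}$. The range $\delta\le1/6$ contains their asymptotic regime of large $x$ and small $\epsilon$. Appendix~\ref{app:uniform} makes $C$ independent of $\gamma$ outside this range too, except on a boundary where this can be impossible. When $\rb_\top=0$ we have $\Vt=0$, and a bound proportional to $\Vt$ is false in general (Example~\ref{ex:zero}); inequality \eqref{eq:explicit} still applies.

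\begin{proof}
Suppose that $\delta\le1/6$, and put $\eta=\epsilon N/(1-\gamma)$. We write
\[
L(x)=\underbrace{V^*_p(x)-W(x)}_{\textbf{(I)}}+\underbrace{W(x)-V^{\ph}_p(x)}_{\textbf{(II)}}.
\]

\textbf{(I)} is at most $\eta+\delta M$, by Lemma~\ref{lem:upper}.

\textbf{(II)} is at most $\eta+3\delta M$, by Lemma~\ref{lem:lower}.

\noindent
It remains to compare $M$ with $\Vt$. Replacing $x$ by $N$ does not increase $\delta$, and $V_p^{\ph}\le V_p^*$. The two bounds therefore give
\[
|V^*_p(N)-W(N)|\le\eta+M/2.
\]
This holds for exact estimates too, where it gives $|V_p^*(N)|\le\frac32\Vt$. Hence $M\le3\Vt+2\eta$, and
\[
L(x)\le2\eta+4\delta M\le12\delta\Vt+4\eta,
\]
which is \eqref{eq:explicit}.

Next, $\Vt\ge N|\rb_\top|$. Indeed, always playing the best arm earns at least $N\rb_\top$ from state $N$ if $\rb_\top>0$, and every policy earns at most $N\rb_\top$ if $\rb_\top<0$. So $\eta\le\delta\Vt/|\rb_\top|$, which gives \eqref{eq:main} for $\delta\le1/6$. For $\delta>1/6$, it follows from the trivial bound $L(x)\le2\rho N/(1-\gamma)$.
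\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Near-optimality of on-expectation planning follows from the shape of one value function and a second-moment bound on the crowd. Sampling noise and model error enter the same Bellman residual, so they need no separate analyses.

\paragraph{Perspectives:} We have not treated the learning algorithm of LSFB (their Theorem~3). Nor do we recover the exponentially small error that their Lemma~1 gives for exactly known, unsustainable instances started far below capacity; the near-optimality theorem does not need it. Since Theorem~\ref{th:main} holds for arbitrary estimates, it may help in analysing algorithms that replan as they learn.

\begin{thebibliography}{99}

\bibitem[Bozkurt et~al.(2024)]{Bozkurt}
Bozkurt, B., Mahajan, A., Nayyar, A., and Ouyang, Y. (2024).
Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813.

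\bibitem[Chen et~al.(2013)]{Chen}
Chen, W., Huang, D., Kulkarni, A.~A., Unnikrishnan, J., Zhu, Q., Mehta, P., Meyn, S., and Wierman, A. (2013).
Approximate dynamic programming using fluid and diffusion approximations with applications to power management. arXiv:1307.1759.

\bibitem[Gallego and van Ryzin(1994)]{Gallego}
Gallego, G. and van Ryzin, G. (1994).
Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Science}, 40(8):999--1020.

\bibitem[Kakade and Langford(2002)]{Kakade}
Kakade, S. and Langford, J. (2002).
Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}.

\bibitem[Laroche et~al.(2021)]{LSFB}
Laroche, R., Safsafi, O., F\'eraud, R., and Broutin, N. (2021).
Batched bandits with crowd externalities. arXiv:2109.14733.

\bibitem[Mannor and Xu(2012)]{Mannor}
Mannor, S. and Xu, K. (2012).
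Go viral, or not: Rate-optimal control for resource-constrained branching processes. arXiv:1203.1072.

\bibitem[M\"uller(1997)]{Muller}
M\"uller, A. (1997).
How does the value function of a Markov decision process depend on the transition probabilities? \emph{Mathematics of Operations Research}, 22(4):872--885.

\bibitem[Perchet et~al.(2016)]{Perchet}
Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016).
Batched bandit problems. \emph{Annals of Statistics}, 44(2):660--681.

\bibitem[Spence and Starrett(1975)]{Spence}
Spence, M. and Starrett, D. (1975).
Most rapid approach paths in accumulation problems. \emph{International Economic Review}, 16(2):388--403.

\bibitem[Whitt(1978)]{Whitt}
Whitt, W. (1978).
Approximations of dynamic programs, I. \emph{Mathematics of Operations Research}, 3(3):231--243.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Property~\ref{prop:shape}]
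Value iteration from $0$ converges uniformly, and it preserves continuity and the value $0$ at $0$. Truncating the argument at $N$ preserves each of the two shapes. So it suffices to check that the maximum in \eqref{eq:bellman} inherits the shape of $F$.

If some $\rh_k\ge0$, write it as the maximum of $n\cdot\rh+\gamma F(n\cdot\gh)$ over $n\in\mathbb{R}_+^K$ with $\sum_jn_j=y$. This objective is concave in $n$ and nondecreasing in $n_k$, so its maximum is concave and nondecreasing in $y$. If all $\rh_k<0$, then each $Q(\cdot,a)$ is convex and nonincreasing, and so is their maximum.

In both cases $F$ has constant sign, and $|F|$ is concave and nondecreasing from $0$ to $M$. For $z'<z$ this gives $|F(z')|\ge(z'/z)|F(z)|$, hence $|F(z)-F(z')|\le M(z-z')/z$. If $b>0$, the slope of $|F|$ is also at most its initial slope $|F(b)|/b\le M/b$. This proves \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:grow}]
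Let $a=\ph(y)$, and suppose that $g=\gh(a)<1$. In the concave case choose $\theta>1$ with $\theta g\le1$. In the convex case choose $\theta=1/2$. The function
\[
J(z)=\theta W(z)-W(\theta z)
\]
vanishes at $0$. It is nondecreasing, since $J'(z)=\theta\big(W'(z)-W'(\theta z)\big)\ge0$ almost everywhere. Play $a$ at both $y$ and $\theta y$. Neither next state exceeds $y\le N$, so
\[
0\le J(y)\le\theta Q(y,a)-Q(\theta y,a)=\gamma J(yg)\le\gamma J(y).
\]
Thus $J(y)=0$, and the points of the graph of $W$ above $0$, $y$ and $\theta y$ are collinear. Being concave or convex, $W$ is then linear on $[0,y]$. This contradicts $y>b$.
\end{proof}

We now turn to the PMDP. Let $P$ be a function on $[0,\infty)$ that vanishes at $0$ and is constant on $[N,\infty)$. Its \emph{residual} under a policy $\psi$ is
\[
D(y)=y\rb(a)+\gamma\E P(S)-P(y),\qquad a=\psi(y).
\]
We have $D(0)=0$, and telescoping gives
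\begin{equation}\label{eq:tele}
V_p^\psi(x)-P(x)=\sum_{t\ge0}\gamma^t\,\E D(X_t).
\end{equation}
If $\psi$ is $\psi^*$ or $\ph$, then \eqref{eq:moments} and the definition of $\epsilon$ give
\begin{equation}\label{eq:step}
y|\rb(a)-\rh(a)|\le\epsilon N,\qquad \E|S-y\gh(a)|\le\epsilon y+G\sqrt y.
\end{equation}
Below, $\delta$ is as in Theorem~\ref{th:main} and $\eta=\epsilon N/(1-\gamma)$.

\begin{lemma}[Upper bound on the optimal value]\label{lem:upper}
$V_p^*(x)\le W(x)+\eta+\delta M$.
\end{lemma}

\begin{proof}
By \eqref{eq:tele}, it suffices to find $P$ with $P(x)=W(x)$ whose residual under $\psi^*$ is at most $\epsilon N+M(\epsilon+G/\sqrt x)$. Fix a state $y\ge1$ and let $a=\psi^*(y)$.

\textbf{(i) Concave case.} Take $P=F$. Jensen's inequality and monotonicity give $\E F(S)\le F(y\gh(a)+\epsilon y)$. So it is enough to show that
\begin{equation}\label{eq:extra}
y\rh(a)+\gamma F\big(y\gh(a)+\epsilon y\big)\le W(y)+\epsilon M.
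\end{equation}
If $y\le b$, this follows from \eqref{eq:lip} and $Q(y,a)\le W(y)$. If $y>b$, add $\epsilon y$ subjects in the estimated model and let them play $a'=\ph(y)$. By Property~\ref{prop:grow} they recruit at least $\epsilon y$ subjects, so
\[
y\rh(a)+\epsilon y\rh(a')+\gamma F\big(y\gh(a)+\epsilon y\big)\le W\big((1+\epsilon)y\big)\le(1+\epsilon)W(y).
\]
Since $W(y)-y\rh(a')=\gamma F(y\gh(a'))\le M$, we obtain \eqref{eq:extra}.

\textbf{(ii) Convex case.} Here noise can help, because the cap discards costly subjects. For $0<z\le N$, let $P_z$ be $F$ with its graph over $[0,z]$ replaced by the chord $s\mapsto sW(z)/z$. Then $P_z$ is convex and $(M/z)$-Lipschitz, and it is pointwise nondecreasing in $z$. Moreover,
\begin{equation}\label{eq:chord}
z\rh(a)+\gamma P_z\big(z\gh(a)\big)\le W(z).
\end{equation}
For $\gh(a)\ge1$, this is $Q(z,a)\le W(z)$. For $\gh(a)<1$, it says that $W(z)\ge z\rh(a)/(1-\gamma\gh(a))$, and the right side is the estimated value of playing $a$ forever.

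Take $P=P_x$ and $z=x\vee y$, so that $P\le P_z$ and $P(y)=(y/z)W(z)$. By convexity, $P_z(y\gh(a))\le(y/z)P_z(z\gh(a))$. Multiplying \eqref{eq:chord} by $y/z$ thus gives $y\rh(a)+\gamma P_z(y\gh(a))\le P(y)$. By \eqref{eq:step},
\[
D(y)\le\epsilon N+\frac Mz\big(\epsilon y+G\sqrt y\big)\le\epsilon N+M\Big(\epsilon+\frac G{\sqrt x}\Big).\qedhere
\]
\end{proof}

\begin{lemma}[Shortfall of the crowd]\label{lem:crowd}
Let $\epsilon\in[0,1)$ and $b\ge0$ be any numbers, and let $\psi$ satisfy $\gb(\psi(y))\ge1-\epsilon$ at all states $y>b$. Start from $X_0=x\geq 1$ and put $x_t=(1-\epsilon)^tx$. Then
\[
\Prob\big(X_t\vee b<x_t/4\big)\le 2tG/x_t.
\]
\end{lemma}

\begin{proof}
Let $q_t=1\wedge\frac{X_t\vee b}{x_t}$, so that $q_0=1$. Condition on $X_t=y$. If $y\le b$, then $q_{t+1}\ge q_t$. If $y>b$, then $\E S\ge(1-\epsilon)y\ge q_tx_{t+1}$. Since also $N\ge x_{t+1}$, we get $q_{t+1}\ge1\wedge(q_tS/\E S)$. By \eqref{eq:moments},
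\[
\E(1-q_{t+1})^2\le\E\Big(1-\frac{q_tS}{\E S}\Big)^2\le(1-q_t)^2+\frac{q_t^2G}{\E S}\le(1-q_t)^2+\frac G{x_{t+1}}.
\]
Removing the conditioning and summing gives $\E(1-q_t)^2\le tG/x_t$. By Markov's inequality, $\Prob(q_t<1/4)\le\frac{16}{9}\,tG/x_t$.
\end{proof}

\begin{lemma}[Lower bound on the value of the planned policy]\label{lem:lower}
If $\delta\le1/6$ or $b=N$, then $V_p^{\ph}(x)\ge W(x)-\eta-3\delta M$.
\end{lemma}

\begin{proof}
Take $P=F$, and let $a=\ph(y)$. Since $W(y)=Q(y,a)$,
\[
D(y)=y\big(\rb(a)-\rh(a)\big)+\gamma\,\E\big[F(S)-F(y\gh(a))\big].
\]
Property~\ref{prop:grow} gives $y\gh(a)\vee b\ge y\vee b$. Hence \eqref{eq:lip} and \eqref{eq:step} yield
\[
|D(y)|\le\epsilon N+\epsilon M+Mh(y),\qquad h(y)=1\wedge\frac G{\sqrt{y\vee b}},
\]
with $G/0=\infty$. By \eqref{eq:tele}, it remains to show that $\sum_t\gamma^t\E h(X_t)\le3u$, where $u=G/((1-\gamma)\sqrt x)$.

If $b=N$, this holds because $h\le G/\sqrt x$. If $\delta\le1/6$, then Lemma~\ref{lem:crowd} applies to $\ph$ by Property~\ref{prop:grow}, and
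\[
\E h(X_t)\le\frac{2G}{\sqrt{x_t}}+\frac{2tG}{x_t}\le\frac2{(1-\epsilon)^t}\Big(\frac G{\sqrt x}+\frac{tG^2}x\Big).
\]
The ratio $\beta=\gamma/(1-\epsilon)$ satisfies $1-\beta\ge1-\gamma-\epsilon\ge\frac56(1-\gamma)$. Using $\sum_t t\beta^t\le(1-\beta)^{-2}$ and $u\le1/6$, we conclude that
\[
\sum_{t\ge0}\gamma^t\,\E h(X_t)\le2\cdot\frac{6u}5+2\Big(\frac{6u}5\Big)^2\le3u.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Outside the asymptotic regime}
\label{app:uniform}

Let $R_*=\max\{\rb(a):\gb(a)\ge1\}$ be the best sustainable reward, with $\max\emptyset=-\infty$. The equation $R_*=0$ is the boundary between Cases (a-b) and Case (c) of LSFB.

\begin{proposition}[A constant free of $\gamma$]
If $\rb_\top\ne0$ and $R_*\ne0$, then \eqref{eq:main} holds for all $\gamma$, $N$, $x$ and estimates, with a constant that depends only on the true arms.
\end{proposition}

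\begin{proof}
Here $c$ and $C$ denote positive constants depending only on the true arms. We may assume $\delta>1/6$. The trivial bound $L(x)\le2\rho N/(1-\gamma)$ then suffices if $\epsilon+G/\sqrt x\ge c$, or if $\Vt\ge cN/(1-\gamma)$. The latter holds when $1-\gamma$ is bounded below, when $R_*>0$, and when all $\gb_k\ge1$. So assume that $R_*<0$, that some $\gb_j<1$, and that $\epsilon$, $1/N$ and $1-\gamma$ are below small constants. We show that $b=N$ and $M\le CN$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} then give $L(x)\le2\eta+4\delta M\le C\delta\Vt$.

First, $\psi^*$ plays some arm $k$ with $\gb_k<1$. Otherwise all its arms have mean reward at most $R_*$, and Lemma~\ref{lem:crowd} with $\epsilon=b=0$ and $x=N$ gives
\[
V^*_p(N)\le\frac{R_*N}8\sum_{t\le N/(4G)}\gamma^t.
\]
For large $N$ and $\gamma$ near $1$, this is less than $-\rho N/(1-\gb_j)$, which always playing Arm $j$ guarantees. So $k$ exists. Its estimates are $\epsilon$-accurate, and therefore $W(N)\ge N\rh_k/(1-\gamma\gh_k)\ge-CN$.

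Next, $(\gb(a)-1)\wedge\rb(a)$ is negative for every mixture, hence at most $-2c$ by compactness. For $a=\ph(N)$ we thus have $\gh(a)\le1-c$ or $\rh(a)\le-c$. If $\gh(a)\ge1$, then $W(N)\le-cN/(1-\gamma)$, which contradicts the previous bound. Hence $\gh(a)<1$, and $b=N$ by Property~\ref{prop:grow}. Finally $W(N)=N\rh(a)/(1-\gamma\gh(a))$, which is at most $CN$ under either alternative.
\end{proof}

Each of the two excluded classes contains a counterexample, even with the factor $\sqrt{\ln x}$ restored. The arms below are deterministic and are listed as (growth, reward). Estimates that are not specified are exact.

\begin{example}[$\rb_\top=0$]\label{ex:zero}
Take the arms $(2,0)$ and $(3,-1)$, with $\gamma=3/4$ and $\rh_1=\epsilon>0$. Fix $x$. In the estimated model, compare always playing Arm~1 with playing Arm~2 once at the start. The change costs $(1+\epsilon)x$, and its later gain tends to infinity with $N$ because $2\gamma>1$. So for large $N$, the policy $\ph$ started from $x$ uses Arm~2 at some point. Then $L(x)>0=\Vt$, however small $\epsilon$ and $1/x$ are.
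\end{example}

\begin{example}[$R_*=0$]
Take the arms $(0,1)$, $(1,0)$ and $(1,-1)$, so that $\Vt=N$. Let $N=2x$, $\rh_2=\epsilon\in(0,1)$ and $\gh_3=1+\epsilon$. We use a most rapid approach argument \citep{Spence}. With $p=(1+\epsilon)/\epsilon$, an estimated transition from $y$ to $y'$ earns at most $\epsilon y-p(y'-y)$. Equality holds for mixtures of Arms 2 and 3 that do not overshoot $N$. A path $(y_t)$ from $x$ therefore earns at most
\[
(\epsilon+p)x+\Big(\epsilon+p-\frac p\gamma\Big)\sum_{t\ge1}\gamma^ty_t.
\]
For $\gamma>p/(p+\epsilon)$, the only optimal path is thus the fastest one, $y_t=(1+\epsilon)^tx\wedge N$. So $\ph(x)$ is Arm~3. The true crowd then stays at $x$ forever, and $L(x)\ge\Vt/(2(1-\gamma))$, however small $\epsilon$ and $1/x$ are. For these arms, no constant independent of $\gamma$ makes \eqref{eq:main} true for all $\delta$.
\end{example}

\end{document}
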